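\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Bu}{\operatorname{Bu}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\tOmega}{\widetilde{\Omega}}

\title{Nearly Sample-Optimal Estimators for\\ Quantum Conditional R\'enyi Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

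\begin{document}
\maketitle

\begin{abstract}
We study how many samples of an unknown state on $\C^a\otimes\C^b$ are needed to estimate its sandwiched conditional R\'enyi entropy $\mathrm H_\alpha(\sA|\sB)$ to additive error $\eps$. Let $d=ab$ and $\Lambda=(a\min\{a,b\})^{|1-1/\alpha|}$. Up to polylogarithmic factors in $d$, the answer is
\begin{itemize}
\item $\Lambda d^2/\eps^{1/\alpha}+\Lambda/\eps^2$ for $1/2\le\alpha<1$, which includes the conditional max-entropy;
\item $d^2/\eps+\Lambda b^2/\eps^{2-1/\alpha}+\Lambda/\eps^2$ for $1<\alpha<2$;
\item $d^2/\eps^2$ for the conditional min-entropy.
\end{itemize}
In terms of $d$ and $\eps$ alone, we settle every order. For all $\alpha>1$, integers included, the sample complexity is $\tTheta(d^2/\eps^{2-1/\alpha}+d^{1-1/\alpha}/\eps^2)$. Thus quantum side information removes the advantage of integer orders found by Acharya, Issa, Shende, and Wagner (2017), and it raises the accuracy exponent $1/\alpha$ of Chen and Wang (2026) to $2-1/\alpha$. Our main estimator purifies the samples, adaptively filters the purifying register, and purifies again.
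\end{abstract}

\tableofcontents

\section{Introduction}

The sample complexity of estimating the entropy of a single quantum system is now well understood. For a $d$-dimensional state and additive error $\eps$, the following rates are known.
\begin{itemize}
\item \textbf{Von Neumann entropy.} The rate is $\tTheta(d^2/\eps+1/\eps^2)$ \cite{BMW16,Wan26}.
\item \textbf{R\'enyi entropy of integer order $\alpha\ge2$.} The rate is $\Theta(d^{2-2/\alpha}/\eps^{2/\alpha}+d^{1-1/\alpha}/\eps^2)$ \cite{AISW20}.
\item \textbf{R\'enyi entropy of non-integer order.} The rate is $\tTheta(d^{1+1/\alpha}/\eps^{1/\alpha}+d^{1/\alpha-1}/\eps^2)$ for $\alpha<1$ and $\tTheta(d^2/\eps^{1/\alpha}+d^{1-1/\alpha}/\eps^2)$ for $\alpha>1$. The estimators are due to Chen and Wang \cite{CW26}, and the lower bounds to Wang \cite{Wan26}.
\end{itemize}

Many uses of R\'enyi entropies concern a system $\sA$ as seen by an observer who holds a second system $\sB$. Conditional R\'enyi entropies govern privacy amplification and decoupling \cite{Dup23}, and they underlie entropy accumulation \cite{DFR20}. These applications use orders between $1$ and $2$. The extreme orders give the guessing probability, the recoverable entanglement and the decoupling accuracy \cite{KRS09}.

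Let $a=\dim\sA$, $b=\dim\sB$ and $\alpha\in[1/2,\infty]\setminus\{1\}$. Throughout, we write
\[
d=ab,\qquad m=\min\{a,b\},\qquad \kappa=|1-1/\alpha|,\qquad \Lambda=(am)^\kappa .
\]
An operator $\sigma$ on $\sB$ acts on $\sA\sB$ as $I\otimes\sigma$. For $\rho\succeq0$ on $\sA\sB$, put
\[
\mathrm Q_\alpha(\rho)=
\begin{cases}
\sup_\sigma\norm{\sigma^{\kappa/2}\rho\,\sigma^{\kappa/2}}_\alpha,&\alpha<1,\\[2pt]
\inf_\sigma\norm{\sigma^{-\kappa/2}\rho\,\sigma^{-\kappa/2}}_\alpha,&\alpha>1,
\end{cases}
\]
where $\sigma$ ranges over full-rank states on $\sB$ and $\norm{\cdot}_\alpha$ is the Schatten (quasi-)norm. The conditional R\'enyi entropy of a state $\rho$ is \cite{MDS13}
\[
\mathrm H_\alpha(\sA|\sB)_\rho=\frac{\log\mathrm Q_\alpha(\rho)}{1/\alpha-1}.
\]
The orders $1/2$ and $\infty$ give the conditional max-entropy and min-entropy.

For $\alpha\ne1$ this quantity is not a difference of two unconditional entropies, and the spectra of $\rho$ and $\rho_{\sB}$ do not determine it. The estimators above therefore do not apply. Tomography in fidelity \cite{PSTW25} followed by a continuity bound uses $O(\Lambda d^2/\eps^2)$ samples. To our knowledge, the optimal dependence on $a$, $b$ and $\eps$ was not known for any $\alpha\ne1$.

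Let $n_\alpha(a,b,\eps)$ be the least number of samples from which $\mathrm H_\alpha(\sA|\sB)_\rho$ can be estimated within $\eps$, with probability at least $2/3$, for every $\rho$. Hidden constants depend only on $\alpha$. A tilde hides powers of $\log d$ only.

\begin{theorem}[Sample complexity of conditional R\'enyi entropies]\label{thm:main}
Let $a,b\ge2$, and let $\eps>0$ be at most a small constant depending on $\alpha$.
\begin{itemize}
\item For $1/2\le\alpha<1$,
\[
n_\alpha=\tTheta\left(\frac{\Lambda d^2}{\eps^{1/\alpha}}+\frac{\Lambda}{\eps^2}\right).
\]
\item For $1<\alpha<2$,
\[
n_\alpha=\tTheta\left(\frac{d^2}{\eps}+\frac{\Lambda b^2}{\eps^{2-1/\alpha}}+\frac{\Lambda}{\eps^2}\right).
\]
\item For $2\le\alpha<\infty$,
\[
\tOmega\left(\frac{\Lambda b^2}{\eps^{2-1/\alpha}}+\frac{\Lambda}{\eps^2}\right)\le n_\alpha\le
O\left(\frac{d^2}{\eps^{2-2/\alpha}}+\frac{\Lambda b^2}{\eps^{2-1/\alpha}}+\frac{\Lambda}{\eps^2}\right),
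\]
and also $n_\alpha=\tOmega(d^2/\eps)$ if $\alpha$ is not an integer.
\item For $\alpha=\infty$, $n_\alpha=\tTheta(d^2/\eps^2)$. If $a\ge b$, then $n_\infty=\Theta(d^2/\eps^2)$.
\end{itemize}
None of the upper bounds has a logarithmic factor.
\end{theorem}

For $2\le\alpha<\infty$, the bounds match when $\eps\le(\Lambda/a^2)^\alpha$, when $a$ is bounded, and, for non-integer $\alpha$, when $\eps$ is constant. We do not determine the full three-parameter rate at these orders. In terms of total dimension and accuracy, however, no gap remains beyond logarithms. Indeed, $\Lambda\le\min\{a^2,d^\kappa\}$, and the two choices $a=2$ and $b=2$ give the following.

\begin{corollary}\label{cor:main}
For $d\ge4$, the maximum of $n_\alpha(a,b,\eps)$ over $a,b\ge2$ with $ab\le d$ is
\[
\tTheta\left(\frac{d^{1+1/\alpha}}{\eps^{1/\alpha}}+\frac{d^{1/\alpha-1}}{\eps^2}\right)\ \text{ for }\tfrac12\le\alpha<1,
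\qquad
\tTheta\left(\frac{d^2}{\eps^{2-1/\alpha}}+\frac{d^{1-1/\alpha}}{\eps^2}\right)\ \text{ for }1<\alpha\le\infty.
\]
\end{corollary}

Table~\ref{tab} compares these rates with the unconditional ones. For example, if $\sA$ is one qubit and $\eps$ is constant, then $\mathrm H_2(\sA|\sB)$ needs $\tOmega(b^2)$ samples, although $O(b)$ samples suffice for both $\mathrm H_2(\sA\sB)$ and $\mathrm H_2(\sB)$. If $a=b$, the min-entropy costs $\Theta(a^4/\eps^2)$ samples and the max-entropy costs $\tTheta(a^6/\eps^2)$.

\begin{table}[t]
\centering
\caption{Sample complexity in total dimension $d$, up to polylogarithmic factors.}\label{tab}
\vspace{2mm}
\begin{tabular}{ccc}
\toprule
Order & Unconditional & Conditional (this work)\\
\midrule
$1/2\le\alpha<1$ & $\dfrac{d^{1+1/\alpha}}{\eps^{1/\alpha}}+\dfrac{d^{1/\alpha-1}}{\eps^2}$ \cite{CW26,Wan26} & $\dfrac{d^{1+1/\alpha}}{\eps^{1/\alpha}}+\dfrac{d^{1/\alpha-1}}{\eps^2}$\\
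\midrule
Non-integer $\alpha>1$ & $\dfrac{d^2}{\eps^{1/\alpha}}+\dfrac{d^{1-1/\alpha}}{\eps^2}$ \cite{CW26,Wan26} & $\dfrac{d^2}{\eps^{2-1/\alpha}}+\dfrac{d^{1-1/\alpha}}{\eps^2}$\\
\midrule
Integer $\alpha\ge2$ & $\dfrac{d^{2-2/\alpha}}{\eps^{2/\alpha}}+\dfrac{d^{1-1/\alpha}}{\eps^2}$ \cite{AISW20} & $\dfrac{d^2}{\eps^{2-1/\alpha}}+\dfrac{d^{1-1/\alpha}}{\eps^2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

Like the estimator of \cite{CW26} for $\alpha>1$, ours start from random purification \cite{TWZ25} and Hayashi's measurement \cite{Hay98}. With a Poisson number of samples, these return $M+G$, where $MM^\dag=\rho$ and $G$ is exactly Gaussian.

\paragraph{Notation and facts.}
We write $\norm{\cdot}$ for the operator norm. We write $G\sim\cG(v)$ if $G$ has independent centered circular complex Gaussian entries of variance $v$. For a $d\times d$ matrix $G\sim\cG(v)$, we have $\norm G^2=O(dv)$ with probability $0.99$ \cite{Ver18}. To estimate $\mathrm H_\alpha$ within $O(\eps)$, it suffices to estimate $\mathrm Q_\alpha$ with relative error $O(\eps)$.

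\begin{fact}[\cite{MDS13,Bei13,FL13}; see {\cite[Chapters 4 and 5]{Tom16}}]\label{fact:Q}
$\mathrm Q_\alpha$ is homogeneous of degree one and invariant under local isometries. Moreover:
\begin{enumerate}[(i)]
\item On states, $\mathrm Q_\alpha\in[m^{-\kappa},a^\kappa]$ if $\alpha<1$, and $\mathrm Q_\alpha\in[a^{-\kappa},m^\kappa]$ if $\alpha>1$. The state $(I/a)\otimes\rho_{\sB}$ has $\mathrm H_\alpha=\log a$. A maximally entangled state of Schmidt rank $k$ has $\mathrm H_\alpha=-\log k$.
\item $\mathrm Q_\alpha(\rho+\rho')=\mathrm Q_\alpha(\rho)+\mathrm Q_\alpha(\rho')$ if $\rho_{\sB}$ and $\rho'_{\sB}$ have orthogonal supports.
\item If $\psi_{\sA\sB\sC}$ is pure and $1/\alpha+1/\beta=2$, then $\mathrm Q_\alpha(\psi_{\sA\sB})=\mathrm Q_\beta(\psi_{\sA\sC})$. The orders $\alpha$ and $\beta$ have the same $\kappa$.
\item For $\alpha<1$, the function $\mathrm Q_\alpha^\alpha$ is concave and subadditive.
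\end{enumerate}
\end{fact}

Item (iv) follows from the joint concavity of $\tr(\sigma^{\kappa/2}\rho\sigma^{\kappa/2})^\alpha$ and from $\tr(X+Y)^\alpha\le\tr X^\alpha+\tr Y^\alpha$. For $\alpha<1$, the map $Y\mapsto\mathrm Q_\alpha(YY^\dag)^{1/2}=\sup_\sigma\norm{\sigma^{\kappa/2}Y}_{2\alpha}$ is a norm. By (iii), $\mathrm Q_\alpha(YY^\dag)^{1/2}$ is a norm for $\alpha>1$ as well.

The Bures metric on positive semidefinite matrices is
\[
\Bu(P,R)=\min\{\norm{V-V'}_2: VV^\dag=P,\ V'V'^\dag=R\},
\]
where the factors may have any common number of columns.

\begin{fact}\label{fact:mat}
Let $P,R\succeq0$.
\begin{enumerate}[(i)]
\item $\tr(R^{1/2}PR^{1/2})^p\le\tr(R^pP^p)$ for $p\ge1$, and the reverse holds for $0<p\le1$ \cite{Ara90}.
\item $\norm{\sqrt P-\sqrt R}_2^2\le2\Bu(P,R)^2\le2\norm{P-R}_1$ (\cite{AY81} and the Powers--St\o rmer inequality).
\item $\sum_i(\sqrt{P_{ii}}-\sqrt{R_{ii}})^2\le\Bu(P,R)^2$ in every orthonormal basis. If $R\succ0$, equality holds in some basis \cite{FC95}.
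\item For $0<t<1$, the number $t\tr P+(1-t)\tr R-\tr(P^tR^{1-t})$ lies between $\min\{t,1-t\}$ and $\max\{t,1-t\}$ times $\norm{\sqrt P-\sqrt R}_2^2$.
\end{enumerate}
\end{fact}

For scalars, (iv) is the refined Young inequality and its reverse \cite{KM}. The matrix case follows by expanding every term in eigenbases of $P$ and $R$.

\paragraph{The cases $\alpha<1$ and $\alpha=\infty$.}
Here it is enough to evaluate $\mathrm Q_\alpha$ at $(M+G)(M+G)^\dag$. For $\alpha<1$, the function $\mathrm Q_\alpha^\alpha$ is convex in $M$ and concave in $\rho$, so Jensen's inequality bounds the bias from both sides.

\paragraph{The case $1<\alpha<\infty$.}
Let $\beta=1/(1+\kappa)$ be the dual order. Each weight $\tau\succeq0$ on the purifying register gives a lower bound on $\mathrm Q_\alpha(\rho)$ in terms of $\tr P_\tau^\beta$, where $P_\tau=\tr_{\sA}(M\tau^\kappa M^\dag)$. This power trace is the source of the factor $\eps^{-1/\beta}=\eps^{-(2-1/\alpha)}$. But $P_\tau$ is only a $b\times b$ matrix. We access it by filtering the purifying register, discarding what is not needed, and purifying again. The large power of $1/\eps$ then multiplies $\Lambda b^2$ instead of $d^2$.

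To find a good $\tau$, we alternate between the two sides. A single coarse estimate of $M$ supplies a weight $\tau$ for the current $\sigma$, and a filtered measurement then improves $\sigma$. The key estimate is Lemma~\ref{lem:pilot}: for $\alpha\le2$, a coarse estimate from $O(d^2/\eps)$ samples suffices, even though $\sigma^{-\kappa/2}$ amplifies its noise.

\paragraph{Lower bounds.}
We adapt the Haar-random moment encoding of \cite{Wan26}. To control the optimization over $\sigma$, we place a maximally mixed block next to the hard state. For $\alpha>1$, random purification turns Fact~\ref{fact:Q}(iii) into a reduction from the dual order. The dual order is never an integer, which explains why integer orders lose their advantage.

\subsection{Related work}

Random purification followed by Hayashi's measurement was used for tomography in \cite{PSTW25} and for R\'enyi entropy in \cite{CW26}. Purification has also been applied to metrology \cite{Zho26}. The relative-error tomography quoted in \cite[Lemma 2.2]{CW26} gives another route to our upper bound for $\alpha=\infty$. Continuity bounds for $\mathrm H_\alpha(\sA|\sB)$ appear in \cite{MD22}. For the estimation of divergences between two states, see \cite{BGW26,Wan26} and their references. Our update of $\sigma$ is a damped multiplicative step of the kind familiar from operator scaling \cite{Gur04}.

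\section{Conditional R\'enyi Entropy with \texorpdfstring{$1/2\le\alpha<1$ or $\alpha=\infty$}{order below one or infinite}}

\begin{theorem}\label{thm:small}
For $1/2\le\alpha<1$, $n_\alpha=O(\Lambda d^2/\eps^{1/\alpha}+\Lambda/\eps^2)$. Also, $n_\infty=O(d^2/\eps^2)$.
\end{theorem}

\subsection{The estimator}

\begin{lemma}[Random purification, {\cite[Lemma 2.11]{TWZ25}}]\label{lem:pur}
For all $k$ and $D$, there is a channel that maps $\rho^{\otimes k}$ to $\E[\proj\psi^{\otimes k}]$ for every state $\rho$ on $\C^D$, where $\psi\in\C^D\otimes\C^D$ is a uniformly random purification of $\rho$.
\end{lemma}

A \emph{stream of $P\succeq0$ with rate $n$} consists of $\operatorname{Poi}(n\tr P)$ samples of $P/\tr P$. By Markov's inequality, streams of $\rho$ with total rate $n$ can be supplied from $100n$ samples, except with probability $0.01$. The next lemma is a finite-copy form of heterodyne detection of a phase-randomized coherent state.

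\begin{lemma}[Gaussian observation]\label{lem:gauss}
\leavevmode
\begin{enumerate}[(i)]
\item From a stream of $\proj\varphi$ with rate $n$, one can produce $e^{i\phi}\varphi+G$, where $\phi$ is a uniform phase and $G\sim\cG(1/n)$ is independent of $\phi$.
\item From a stream of $P$ with rate $n$, one can produce a square matrix $V+G$, where $VV^\dag=P$ and $G\sim\cG(1/n)$ is independent of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi\in\C^D$, and suppose the stream has $k$ samples. Apply Hayashi's POVM $\binom{D+k-1}{k}\proj u^{\otimes k}\,\mathrm du$. Draw $r\sim\operatorname{Gamma}(D+k,1)$ and set $z=\sqrt r\,u$. Given $k$, the density of $z$ is $\pi^{-D}e^{-|z|^2}|\langle z,\varphi/|\varphi|\rangle|^{2k}/k!$. Averaging over $k$ gives
\[
\pi^{-D}e^{-|z|^2-n|\varphi|^2}\sum_{k\ge0}\frac{|\langle z,\sqrt n\varphi\rangle|^{2k}}{(k!)^2}
=\E_\phi\left[\pi^{-D}e^{-|z-e^{i\phi}\sqrt n\varphi|^2}\right].
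\]
Output $z/\sqrt n$. For (ii), first apply Lemma~\ref{lem:pur}, then use (i) and reshape the vector into a matrix.
\end{proof}

The estimator applies Lemma~\ref{lem:gauss}(ii) to a stream of $\rho$ with rate $n$, obtains $Y=M+G$, and uses $\mathrm Q_\alpha(YY^\dag)$ as its estimate of $\mathrm Q_\alpha(\rho)$.

\subsection{Main proof}

\begin{lemma}[Estimating a seminorm]\label{lem:plug}
Let $N$ be a seminorm, $1\le p\le2$, $G\sim\cG(v)$ and $N(V)=O(1)$. Suppose that $\E[N(V+G)^p]\le N(V)^p+O(\eps)$, and that $vN(H)^2\le O(\eps^2)\norm H_2^2$ for all $H$. Then $|N(V+G)^p-N(V)^p|=O(\eps)$ with probability $0.99$.
\end{lemma}

\begin{proof}
Two applications of Jensen's inequality give $N(V)^p\le(\E N(V+G))^p\le N(V)^p+O(\eps)$. By the Gaussian Poincar\'e inequality, $N(V+G)$ has variance $O(\eps^2)$. Now use Chebyshev's inequality and the fact that $x^p$ is Lipschitz on bounded intervals.
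\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Consider the norm $N(H)=(\mathrm Q_\alpha(HH^\dag)/\mathrm Q_\alpha(\rho))^{1/2}$, for which $N(M)=1$.

Let $\alpha<1$. Fact~\ref{fact:Q}(i) gives $N(H)^2\le\Lambda\norm H_2^2$. Since $\E[YY^\dag]=\rho+(d/n)I$, Fact~\ref{fact:Q}(iv) gives
\[
\E[N(Y)^{2\alpha}]\le1+\left(\frac{\mathrm Q_\alpha((d/n)I)}{\mathrm Q_\alpha(\rho)}\right)^\alpha\le1+\left(\frac{\Lambda d^2}n\right)^\alpha .
\]
Apply Lemma~\ref{lem:plug} with $p=2\alpha$ and $n=\Lambda(d^2/\eps^{1/\alpha}+1/\eps^2)$.

Let $\alpha=\infty$. The choice $\sigma=I/b$ and the bound $\mathrm Q_\infty(\rho)\ge1/a$ give $N(G)^2\le ab\norm G^2=O(d^2/n)$ with probability $0.99$. Since $|N(Y)-1|\le N(G)$, the rate $n=d^2/\eps^2$ gives relative error $O(\eps)$.
\end{proof}

\section{Conditional R\'enyi Entropy with \texorpdfstring{$1<\alpha<\infty$}{finite order above one}}

In this section $\kappa=1-1/\alpha$, $\beta=1/(1+\kappa)$ and $\ell=\max\{1,2\kappa\}$. Note that $\kappa\beta=1-\beta$.

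\begin{theorem}\label{thm:large}
For $1<\alpha<\infty$, $n_\alpha=O(d^2/\eps^{\ell}+\Lambda b^2/\eps^{1+\kappa}+\Lambda/\eps^2)$.
\end{theorem}

\subsection{The estimator}

We identify a purification of $\rho$ with a $d\times d$ matrix $M$ such that $MM^\dag=\rho$. Right multiplication of $M$ by $K$ is the action of $K^{\mathsf T}$ on the purifying register. The estimator has two subroutines.

\begin{lemma}[Filtered marginal]\label{lem:filter}
There is a procedure $\mathsf{Marginal}(\tau)$ that takes a known nonzero $\tau\succeq0$ and a stream of the purification $M$ with rate $n$, and outputs $(V+G)S^2(V+G)^\dag$. Here $S\succeq0$ is determined by $\tau$, the noise $G\sim\cG(1/n)$ is independent of $V$, and
\[
VS^2V^\dag=\tr_{\sA}(M\tau^\kappa M^\dag),\qquad
\norm S_{2/\kappa}^2\le(2m\tr\tau)^\kappa,\qquad
\norm S_2^2\le(2b)^{1-\kappa}(2m\tr\tau)^\kappa .
\]
\end{lemma}

\begin{proof}
Let $\lambda=(m/b)\tr\tau$, and let $\Pi$ project onto the eigenvalues of $\tau$ that exceed $\lambda$. Its rank $r$ is less than $b/m$. So either $r=0$, or $a=m$ and $ar<b$. On the purifying register of each sample, apply the instrument whose two retained outcomes are right multiplication by $\Pi$ and by $K=(\tau/\lambda)^{\kappa/2}(I-\Pi)$. This is possible because $\Pi+K^2\preceq I$. By Poisson splitting, the two outcomes form independent streams with rate $n$.

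The first is a stream of the vector $M\Pi$. Apply Lemma~\ref{lem:gauss}(i) and reshape the result into a $b\times ar$ matrix $V_1+G_1$. In the second stream, keep only $\sB$. Lemma~\ref{lem:gauss}(ii) then gives a $b\times b$ matrix $V_2+G_2$ with $V_2V_2^\dag=\tr_{\sA}(MK^2M^\dag)$. Set
\[
V=(V_1\ \ V_2),\qquad G=(G_1\ \ G_2),\qquad S=\bigl(I_a\otimes\tau^{\kappa/2}|_{\operatorname{ran}\Pi}\bigr)\oplus\lambda^{\kappa/2}I_b .
\]
The identity for $VS^2V^\dag$ follows from $\tau^\kappa=\tau^\kappa\Pi+\lambda^\kappa K^2$. Also $\tr S^{2/\kappa}=a\tr(\tau\Pi)+b\lambda\le2m\tr\tau$. Since $S$ has size at most $2b$, H\"older's inequality gives the last bound.
\end{proof}

The second subroutine, $\mathsf{Update}(\sigma,\widehat\omega)$, is classical. It takes $\sigma\succ0$ and $\widehat\omega\succeq0$ on $\sB$, and chooses a basis attaining equality in Fact~\ref{fact:mat}(iii) for this pair. In that basis it sets
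\begin{equation}\label{eq:update}
z_i=\frac{\sqrt{\widehat\omega_{ii}}-\sqrt{\sigma_{ii}}}{\sqrt{\widehat\omega_{ii}}+\sqrt{\sigma_{ii}}},\qquad
R=\operatorname{diag}(e^{-\theta z_i}),\qquad
\mathsf{Update}(\sigma,\widehat\omega)=(\sigma^{\kappa/2}R^{-1}\sigma^{\kappa/2})^{1/\kappa}.
\end{equation}
The step size $\theta\in(0,1)$ depends only on $\alpha$ and is fixed in Lemma~\ref{lem:update}.

Let $\delta_k=(1-\theta/64)^k$, and let $T$ be the least index with $\delta_T\le\eps$. For a large constant $C_1$, define the rates
\begin{equation}\label{eq:rates}
n_*=\frac{C_1d^2}{\eps^\ell},\qquad
n_k=\frac{C_1(T-k)^2\Lambda b^2}{\delta_k^{1+\kappa}}\quad(0\le k<T),\qquad
n_T=\frac{\Lambda b^2}{\eps^{1+\kappa}}+\frac\Lambda{\eps^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\mathsf{ConditionalEntropy}_{>1}(\rho,a,b,\alpha,\eps)$}\label{alg}
\begin{algorithmic}[1]
\State Draw streams of $\rho$ with rates $n_*,n_0,\dots,n_T$. Apply Lemma~\ref{lem:pur} to all samples jointly, so that the streams share one purification.
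\State Apply Lemma~\ref{lem:gauss}(i) to the stream with rate $n_*$ to obtain a $d\times d$ matrix $Y$.
\State Set $\widehat q\gets\mathrm Q_\alpha(YY^\dag)$ and $Y\gets Y/\sqrt{\widehat q}$.
\State Choose a state $\widehat\sigma\succ0$ with $\norm{\widehat\sigma^{-\kappa/2}Y}_{2\alpha}^2\le2$, and set $\sigma_0\gets\widehat\sigma+I/b$.
\For{$k=0,\dots,T$}
\State $\tau_k\gets(Y^\dag\sigma_k^{-\kappa}Y)^\alpha$.
\State $\widehat P_k\gets\mathsf{Marginal}(\tau_k)/\widehat q$, using the stream with rate $n_k$.
\State $\widehat\omega_k\gets\sigma_k^{-\kappa/2}\widehat P_k\sigma_k^{-\kappa/2}$ and $\sigma_{k+1}\gets\mathsf{Update}(\sigma_k,\widehat\omega_k)+\delta_{k+1}I/b$.
\EndFor
\State $\widehat{\mathrm Q}\gets\widehat q\,\bigl((1+\kappa)\tr\widehat P_T^{\beta}-\kappa\tr\tau_T\bigr)$, clipped to $[a^{-\kappa},m^\kappa]$.
\State \Return $-\kappa^{-1}\log\widehat{\mathrm Q}$.
\end{algorithmic}
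\end{algorithm}

\subsection{Main proof}

Fix a $d\times d$ matrix $M$ and let $q=\mathrm Q_\alpha(MM^\dag)$. For $\sigma\succ0$ on $\sB$ and a $d\times d$ matrix $\tau\succeq0$, neither of them normalized, define
\begin{gather*}
W_\sigma=\sigma^{-\kappa/2}M,\qquad
\tau_\sigma=(W_\sigma^\dag W_\sigma)^\alpha,\qquad
\omega_\sigma=\tr_{\sA}\bigl[(W_\sigma W_\sigma^\dag)^\alpha\bigr],\qquad
P_\tau=\tr_{\sA}(M\tau^\kappa M^\dag),\\
U(\sigma)=(1-\kappa)\tr\tau_\sigma+\kappa\tr\sigma,\qquad
L(\tau)=(1+\kappa)\tr P_\tau^\beta-\kappa\tr\tau,\qquad
\Delta_\sigma=\Bu(\omega_\sigma,\sigma)^2 .
\end{gather*}
For a state $\sigma$, the minimum of $U(t\sigma)$ over $t>0$ is $\norm{W_\sigma}_{2\alpha}^2$. Hence $\inf_\sigma U(\sigma)=q$. The next three lemmas are proved in Section~\ref{sec:tech}.

\begin{lemma}[Dual certificate]\label{lem:dual}
For all $\sigma$ and $\tau$, with $h=\norm{\sqrt\tau-\sqrt{\tau_\sigma}}_2$,
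\[
\Bu(\sigma^{-\kappa/2}P_\tau\sigma^{-\kappa/2},\omega_\sigma)\le h,
\qquad
U(\sigma)-4\Delta_\sigma-5h^2\le L(\tau)\le q .
\]
\end{lemma}

\begin{lemma}[Noisy update]\label{lem:update}
If $\theta$ is small enough in terms of $\alpha$, then for all $\sigma$ and $\widehat\omega$,
\[
U(\mathsf{Update}(\sigma,\widehat\omega))\le U(\sigma)-\theta\Delta_\sigma/8+\Bu(\widehat\omega,\omega_\sigma)^2 .
\]
\end{lemma}

Taking $\tau=\tau_\sigma$ and $\widehat\omega=\omega_\sigma$ in these lemmas gives
\begin{equation}\label{eq:gap}
\theta\Delta_\sigma/8\le U(\sigma)-q\le4\Delta_\sigma .
\end{equation}

\begin{lemma}[Stability of the filter]\label{lem:pilot}
Let $Y=M+G$, where $G$ is any matrix, and put $g^2=b^\kappa d^{1-\kappa}\norm G^2$. Suppose that $q\le2$, $0<\delta\le1$, and
\[
\sigma\succeq\delta I/b,\qquad U(\sigma)-q\le C_0\delta,\qquad g^2\le\delta^\ell .
\]
Then $\tau=(Y^\dag\sigma^{-\kappa}Y)^\alpha$ satisfies $\tr\tau=O(1)$ and $\norm{\sqrt\tau-\sqrt{\tau_\sigma}}_2^2=O(g^2\delta^{1-\ell})$. The constants depend only on $\alpha$ and $C_0$.
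\end{lemma}

This lemma is deterministic, so $\sigma$ may depend on $Y$. That is why one matrix $Y$ can serve in every round.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\textbf{Normalization.} Condition on the shared purification $M$. The algorithm does not depend on the phase of $Y$, so in line~2 we may write $Y=M+G$. With probability $0.99$,
\[
\mathrm Q_\alpha(GG^\dag)\le b^\kappa d^{1-\kappa}\norm G^2=O(a^{-\kappa}d^2/n_*)\le O(\eps^\ell/C_1)\,\mathrm Q_\alpha(\rho).
\]
Assume this event. By the triangle inequality, $\widehat q$ is within a factor $2$ of $\mathrm Q_\alpha(\rho)$. From now on, divide $M$, $G$ and $Y$ by $\sqrt{\widehat q}$. Then $q\in[1/2,2]$ and $g^2=O(\eps^\ell/C_1)$. Given the past, $\widehat P_k=(V+G')S^2(V+G')^\dag$, where $VS^2V^\dag=P_{\tau_k}$ and $G'\sim\cG(v_k)$ with $v_k=1/(n_k\widehat q)\le2a^\kappa/n_k$.

\textbf{Iteration.} Let $C_0=\max\{9^\alpha+2,\,128/\theta\}$. The constant $C_1$ is chosen after $C_0$. We claim that, except with probability $0.01$,
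\begin{equation}\label{eq:ind}
U(\sigma_k)-q\le C_0\delta_k\qquad(0\le k\le T).
\end{equation}
The function $x^{-\kappa}$ is operator decreasing, so $\norm{W_{\sigma_0}}_{2\alpha}\le\sqrt2+g\le3$. As $\tr\sigma_0=2$, this gives \eqref{eq:ind} for $k=0$.

Suppose \eqref{eq:ind} holds at $k$. We have $\sigma_k\succeq\delta_kI/b$ and $\delta_k\ge\eps/2$. For large $C_1$, Lemma~\ref{lem:pilot} gives
\begin{equation}\label{eq:tau}
\tr\tau_k=O(1),\qquad\norm{\sqrt{\tau_k}-\sqrt{\tau_{\sigma_k}}}_2^2\le\delta_k/4 .
\end{equation}
Let $k<T$. By Lemma~\ref{lem:filter} and $\tr\sigma_k^{-\kappa}\le b^{1+\kappa}\delta_k^{-\kappa}$,
\[
\E\,\Bu(\widehat\omega_k,\sigma_k^{-\kappa/2}P_{\tau_k}\sigma_k^{-\kappa/2})^2
\le\E\norm{\sigma_k^{-\kappa/2}G'S}_2^2
=v_k\tr(\sigma_k^{-\kappa})\norm S_2^2
=O\left(\frac{\Lambda b^2}{n_k\delta_k^\kappa}\right).
\]
So this squared distance exceeds $\delta_k/4$ with probability $O(C_1^{-1}(T-k)^{-2})$. These probabilities sum to at most $0.01$. Outside this event, \eqref{eq:tau} and Lemma~\ref{lem:dual} give $\Bu(\widehat\omega_k,\omega_{\sigma_k})^2\le\delta_k$. Adding $\delta_{k+1}I/b$ to the argument of $U$ does not increase its first term, and increases its second by at most $\delta_k$. Lemma~\ref{lem:update} and \eqref{eq:gap} now yield
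\[
U(\sigma_{k+1})-q\le(1-\theta/32)\,C_0\delta_k+2\delta_k\le C_0\delta_{k+1}.
\]
This proves \eqref{eq:ind}, and also \eqref{eq:tau} for $k=T$.

\textbf{Final estimate.} By \eqref{eq:gap} and \eqref{eq:ind}, $\Delta_{\sigma_T}=O(\eps)$. Lemma~\ref{lem:dual} and \eqref{eq:tau} then give $|L(\tau_T)-q|=O(\eps)$. In particular $\tr P^\beta=O(1)$, where $P=P_{\tau_T}$. We apply Lemma~\ref{lem:plug} to $N(H)=\norm{HS}_{2\beta}$ and $p=2\beta$. By H\"older's inequality,
\[
v_TN(H)^2\le v_T\norm S_{2/\kappa}^2\norm H_2^2=O(\Lambda/n_T)\norm H_2^2=O(\eps^2)\norm H_2^2 .
\]
By concavity and subadditivity of $X\mapsto\tr X^\beta$,
\[
\E\tr\widehat P_T^\beta\le\tr\bigl(P+v_T\norm S_2^2I\bigr)^\beta
\le\tr P^\beta+\bigl(b^{1+\kappa}v_T\norm S_2^2\bigr)^\beta .
\]
The last term is $O((\Lambda b^2/n_T)^\beta)=O(\eps)$. Hence $|\tr\widehat P_T^\beta-\tr P^\beta|=O(\eps)$ with probability $0.99$, and $\widehat{\mathrm Q}$ has relative error $O(\eps)$.

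The $\delta_k$ decrease geometrically, so $\sum_{k<T}n_k=O(\Lambda b^2/\eps^{1+\kappa})$. Thus the rates \eqref{eq:rates} sum to the claimed bound. Including the truncation of the Poisson sample size, the failure probability is at most $0.04$. Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\subsection{Technical lemmas}\label{sec:tech}

In these proofs, $W=W_\sigma$, $\omega=\omega_\sigma$ and $\Delta=\Delta_\sigma$.

\subsubsection{The dual certificate}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Put $\omega'=\sigma^{-\kappa/2}P_\tau\sigma^{-\kappa/2}$. Then $\omega'=\tr_{\sA}(W\tau^\kappa W^\dag)$ and $\omega=\tr_{\sA}(W\tau_\sigma^\kappa W^\dag)$. Since $W^\dag W=\tau_\sigma^{1-\kappa}$,
\[
\Bu(\omega',\omega)\le\norm{W(\tau^{\kappa/2}-\tau_\sigma^{\kappa/2})}_2
=\norm{\tau_\sigma^{(1-\kappa)/2}(\tau^{\kappa/2}-\tau_\sigma^{\kappa/2})}_2\le h .
\]
The last step expands in the two eigenbases and uses $x^{1-\kappa}|y^\kappa-x^\kappa|\le|y-x|$ for $x,y\ge0$.

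Young's inequality gives $(1+\kappa)x^\beta\le xy^{-\kappa}+\kappa y$. Expanding in eigenbases again, for every $\sigma'\succ0$ we get
\[
(1+\kappa)\tr P_\tau^\beta\le\tr(\sigma'^{-\kappa}P_\tau)+\kappa\tr\sigma'
=\tr(\tau_{\sigma'}^{1-\kappa}\tau^\kappa)+\kappa\tr\sigma'
\le U(\sigma')+\kappa\tr\tau .
\]
Therefore $L(\tau)\le q$. In the other direction, parts (i), (iv) and (ii) of Fact~\ref{fact:mat} give
\[
(1+\kappa)\tr P_\tau^\beta\ge(1+\kappa)\tr(\omega'^\beta\sigma^{1-\beta})
\ge\tr\omega'+\kappa\tr\sigma-2\Bu(\omega',\sigma)^2 .
\]
Here $\Bu(\omega',\sigma)^2\le2\Delta+2h^2$. By Fact~\ref{fact:mat}(iv), $\tr\omega'=\tr(\tau_\sigma^{1-\kappa}\tau^\kappa)\ge(1-\kappa)\tr\tau_\sigma+\kappa\tr\tau-h^2$. Substituting these two bounds proves the lower bound on $L(\tau)$.
\end{proof}

\subsubsection{The update}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Let $\sigma_+$ be the output of \eqref{eq:update}. Then $\tau_{\sigma_+}=(W^\dag RW)^\alpha$. Fact~\ref{fact:mat}(i), with exponents $\alpha$ and $1/\kappa$, gives
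\[
\tr\tau_{\sigma_+}\le\tr(R^\alpha\omega),\qquad\tr\sigma_+\le\tr(R^{-1/\kappa}\sigma).
\]
Let $p_i$, $\widehat p_i$ and $s_i$ be the diagonal entries of $\omega$, $\widehat\omega$ and $\sigma$ in the chosen basis. Since $|z_i|\le1$ and $\tr\omega=\tr\tau_\sigma$, Taylor's theorem gives a constant $C=C(\alpha)\ge1$ with
\[
U(\sigma_+)-U(\sigma)\le-\theta\sum_iz_i(p_i-s_i)+C\theta^2\sum_iz_i^2(p_i+s_i).
\]
Put $\widehat\Delta=\Bu(\widehat\omega,\sigma)^2=\sum_i(\sqrt{\widehat p_i}-\sqrt{s_i})^2$ and $\zeta=\Bu(\widehat\omega,\omega)$. Then
\[
\sum_iz_i(\widehat p_i-s_i)=\widehat\Delta,\qquad
\sum_iz_i^2(\widehat p_i+s_i)\le\widehat\Delta,\qquad
\sum_i(\sqrt{p_i}-\sqrt{\widehat p_i})^2\le\zeta^2 .
\]
By Cauchy--Schwarz, $|\sum_iz_i(p_i-\widehat p_i)|\le2\zeta\widehat\Delta^{1/2}+\zeta^2\le\widehat\Delta/2+3\zeta^2$. Also $\sum_iz_i^2(p_i+s_i)\le2\widehat\Delta+2\zeta^2$. For $\theta\le1/(8C)$ we obtain
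\[
U(\sigma_+)-U(\sigma)\le-\theta\widehat\Delta/4+4\theta\zeta^2\le-\theta\Delta/8+5\theta\zeta^2,
\]
where we used $\widehat\Delta\ge\Delta/2-\zeta^2$. Finally, $5\theta\le1$.
\end{proof}

\subsubsection{Stability of the filter}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $E=\sigma^{-\kappa/2}G$ and $W'=W+E$, so that $\tau=(W'^\dag W')^\alpha$. The lower bound on $\sigma$ gives
\begin{equation}\label{eq:E}
\norm E_{2\alpha}^2\le d^{1-\kappa}\norm E^2\le g^2\delta^{-\kappa}\le1 .
\end{equation}
Since $U(\sigma)=O(1)$, both $\norm W_{2\alpha}$ and $\norm{W'}_{2\alpha}$ are $O(1)$. This proves $\tr\tau=O(1)$.

By \eqref{eq:gap}, $\Delta=O(\delta)$. Choose factors of $\omega$ and $\sigma$ at Frobenius distance $\sqrt\Delta$, and multiply both by $\sigma^{-1/2}$. The triangle inequality gives
\begin{equation}\label{eq:weight}
\tr(\sigma^{-1}\omega)\le\bigl(\sqrt b+\sqrt{b\Delta/\delta}\bigr)^2=O(b).
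\end{equation}
This bound says that $W$ is small in the directions where the noise is amplified.

Take full singular value decompositions $W=\sum_is_iu_iv_i^\dag$ and $W'=\sum_jt_ju_j'v_j'^\dag$. Let $Z=W'^\dag W'-W^\dag W=W^\dag E+E^\dag W'$. Then $v_i^\dag Zv_j'=(t_j^2-s_i^2)\,v_i^\dag v_j'$. The scalar inequality $|s^\alpha-t^\alpha|\le\alpha\max\{s,t\}^{\alpha-2}|s^2-t^2|$ yields
\begin{equation}\label{eq:h}
h^2:=\norm{\sqrt\tau-\sqrt{\tau_\sigma}}_2^2=\sum_{i,j}(s_i^\alpha-t_j^\alpha)^2|v_i^\dag v_j'|^2
\le\alpha^2\sum_{i,j}\max\{s_i,t_j\}^{2\alpha-4}|v_i^\dag Zv_j'|^2,
\end{equation}
where pairs with $s_i=t_j=0$ are omitted.

\textbf{The case $\alpha\le2$.} We have $|v_i^\dag Zv_j'|\le s_i|u_i^\dag Ev_j'|+t_j|u_j'^\dag Ev_i|$. Since $2\alpha-4\le0$, \eqref{eq:h} gives
\[
h^2\le2\alpha^2\tr\Bigl[\bigl((WW^\dag)^{\alpha-1}+(W'W'^\dag)^{\alpha-1}\bigr)EE^\dag\Bigr].
\]
Now $W'W'^\dag\preceq2WW^\dag+2\norm E^2I$, and $x^{\alpha-1}$ is operator monotone. Hence
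\[
(W'W'^\dag)^{\alpha-1}\preceq2(WW^\dag)^{\alpha-1}+2\norm E^{2\alpha-2}I .
\]
Together with $EE^\dag\preceq\norm G^2\sigma^{-\kappa}$, this gives
\[
h^2=O\Bigl(\norm G^2\tr\bigl[(WW^\dag)^{\alpha\kappa}\sigma^{-\kappa}\bigr]+d\norm E^{2\alpha}\Bigr).
\]
Expand the trace in eigenbases of $WW^\dag$ and $I\otimes\sigma$. The squared overlaps sum to $d$, so concavity of $x^\kappa$ bounds the trace by $d^{1-\kappa}(\tr(\sigma^{-1}\omega))^\kappa$. By \eqref{eq:weight}, the first term is $O(g^2)$. By \eqref{eq:E}, the second is at most $g^2(g^2/\delta)^{\alpha-1}\le g^2$.

\textbf{The case $\alpha>2$.} Bound the maximum in \eqref{eq:h} by a sum, and apply H\"older's inequality:
\[
h^2\le\alpha^2\tr\Bigl[\bigl((W^\dag W)^{\alpha-2}+(W'^\dag W')^{\alpha-2}\bigr)Z^2\Bigr]
=O(\norm Z_\alpha^2)=O\bigl(\norm{W^\dag E}_\alpha^2+\norm E_{2\alpha}^4\bigr).
\]
Fact~\ref{fact:mat}(i) and \eqref{eq:weight} give $\norm{\sigma^{-1/(2\alpha)}W}_{2\alpha}^{2\alpha}\le\tr(\sigma^{-1}\omega)=O(b)$. Since $\sigma^{-\kappa/2}=\sigma^{1/2-\kappa}\sigma^{-1/(2\alpha)}$,
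\[
\norm{W^\dag E}_\alpha^2\le\norm G^2d^{1-\kappa}\norm{\sigma^{-\kappa/2}W}_{2\alpha}^2
\le\norm G^2d^{1-\kappa}(b/\delta)^{2\kappa-1}\,O(b^{1-\kappa})=O(g^2\delta^{1-2\kappa}).
\]
Finally, \eqref{eq:E} and $g^2\le\delta$ give $\norm E_{2\alpha}^4\le g^4\delta^{-2\kappa}\le g^2\delta^{1-2\kappa}$.
\end{proof}

\section{Lower Bounds}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:small} and~\ref{thm:large} together with the next result.

\begin{theorem}\label{thm:lower}
Let $a,b\ge2$, and let $\eps$ be small enough in terms of $\alpha$. Then $n_\alpha$ is at least
\begin{enumerate}[(i)]
\item $\Omega(\Lambda/\eps^2)$ for every $\alpha\in[1/2,\infty]\setminus\{1\}$;
\item $\tOmega(\Lambda d^2/\eps^{1+\kappa})$ for $1/2\le\alpha<1$;
\item $\tOmega(\Lambda b^2/\eps^{1+\kappa})$ for $1<\alpha\le\infty$;
\item $\tOmega(d^2/\eps)$ for non-integer $1<\alpha<\infty$;
\item $\Omega(d^2/\eps^2)$ for $\alpha=\infty$ and $a\ge b$.
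\end{enumerate}
\end{theorem}

For $\alpha=\infty$ and $a\le b$ we have $\Lambda b^2=d^2$, so (iii) and (v) together cover the min-entropy.

\subsection{The hard instances}

Call a pair of distributions $(\mathcal P_0,\mathcal P_1)$ on states \emph{$N$-hard} if
\[
\norm{\E_{\mathcal P_0}[\rho^{\otimes k}]-\E_{\mathcal P_1}[\rho^{\otimes k}]}_1\le k/N\qquad\text{for all }k\ge0 .
\]
A functional is \emph{$s$-separated} on the pair if there are intervals $I_0,I_1$ at distance at least $s$ such that it lies in $I_i$ with probability at least $0.98$ under $\mathcal P_i$. We use two observations.
\begin{itemize}
\item \textbf{Testing.} Suppose $\mathrm Q_\alpha$ is $sq$-separated on an $N$-hard pair, with both intervals in $[0,O(q)]$. If $\eps\le cs$ for a small constant $c$, an estimator identifies the distribution with probability at least $0.65$. Hence $n_\alpha\ge N/2$.
\item \textbf{Dilution.} Replacing $\rho$ by $(1-p)\rho_*+p\rho$, for a fixed state $\rho_*$, turns an $N$-hard pair into an $(N/p)$-hard pair. To see this, expand the tensor power and note that $\rho$ occupies $kp$ positions on average.
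\end{itemize}

For a state $\xi$ on $\C^D$, write $f_\gamma(\xi)=D^{-1}\tr(D\xi)^\gamma$. The first lemma is a version of the construction in \cite{Wan26}, with the spectral bounds that our reductions need.

\begin{lemma}\label{lem:hard}
Fix a non-integer $\gamma>0$. For every $D\ge2$, there is an $\Omega(D^2/\log^8D)$-hard pair of unitarily invariant distributions on which $f_\gamma$ is $\Omega(1)$-separated. The intervals lie in $[0,O(1)]$. With probability $0.99$ under $\mathcal P_i$, both $f_\gamma(\xi)\in I_i$ and $\norm\xi=O(\log^4(D)/D)$ hold.
\end{lemma}

\begin{lemma}\label{lem:core}
Let $1/2\le\beta<1$, $\kappa=1/\beta-1$ and $D=a_0b_0\ge2$. For all $t>0$ that are small enough in terms of $\beta$, there is an $\tOmega(D^2/t)$-hard pair on $\C^{2a_0}\otimes\C^{b_0}$ on which $\mathrm Q_\beta$ is $\Omega(a_0^\kappa t^\beta)$-separated.
\end{lemma}

\begin{lemma}\label{lem:spike}
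Let $\sigma\succeq I/(2D)$ be a state on $\C^D$. For a Haar-random unit vector $v$, let $X_v=(\proj v-I/D)/D$. If $\nu$ is a finitely supported signed measure with moments $m_j$ and $m_0=0$, then
\[
\Bigl\lVert\int\E_v\bigl[(\sigma+xX_v)^{\otimes k}\bigr]\,\mathrm d\nu(x)\Bigr\rVert_1^2\le\sum_{j\ge1}m_j^2\left(\frac{8ek}{D^2}\right)^j .
\]
\end{lemma}

These lemmas are proved in Section~\ref{sec:lowtech}.

\subsection{Main proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho_*=(I/a)\otimes\proj b$, where $|b\rangle$ is the last basis vector of $\sB$. Every mixture below has components with orthogonal supports on $\sB$, so Fact~\ref{fact:Q}(ii) applies. The letter $C$ denotes a large constant.

\textbf{Part (i).} Consider $\rho_*$ and a maximally entangled state of rank $m'=\min\{a,b-1\}$ on the other $b-1$ dimensions. Name them $\rho_0$ and $\rho_1$ so that $\mathrm Q_\alpha(\rho_1)=\Lambda'\mathrm Q_\alpha(\rho_0)$, where $\Lambda'=(am')^\kappa\ge\max\{2^\kappa,\Lambda/2\}$. Then
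\[
\mathrm Q_\alpha((1-p)\rho_0+p\rho_1)=(1+p(\Lambda'-1))\,\mathrm Q_\alpha(\rho_0).
\]
An estimator distinguishes $p=1/(4\Lambda')$ from $p=(1+C\eps)/(4\Lambda')$. Distinguishing coins with these biases takes $\Omega(\Lambda'/\eps^2)$ samples.

\textbf{Part (ii).} For bounded $d$, part (i) suffices. Otherwise, apply Lemma~\ref{lem:core} with $\beta=\alpha$, $a_0=\lfloor a/2\rfloor$ and $b_0=\lfloor b/2\rfloor$. Dilute with $p=1/\Lambda$, using a maximally entangled state of rank $\min\{a,b_0\}=\Omega(m)$ on the unused part of $\sB$. Since $pa^\kappa=m^{-\kappa}$, the resulting values of $\mathrm Q_\alpha$ are $O(m^{-\kappa})$ and are $\Omega(m^{-\kappa}t^\alpha)$-separated. The pair is $\tOmega(\Lambda d^2/t)$-hard. Take $t=(C\eps)^{1/\alpha}$.

\textbf{Part (iii).} For $b\le8$, part (i) suffices. Otherwise, let
\[
\beta=\frac1{1+\kappa},\qquad a_0=\Bigl\lfloor\frac{\min\{a,b-1\}}2\Bigr\rfloor,\qquad b_0=\Bigl\lfloor\frac{b-1}{2a_0}\Bigr\rfloor .
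\]
Then $a_0=\Omega(m)$ and $(b-1)/2\le2a_0b_0\le b-1$. Take the pair of Lemma~\ref{lem:core} on $\sA\sC$, with $\dim\sC=b_0$. Purify each state at random into the first $2a_0b_0$ dimensions of $\sB$, and discard $\sC$. By Lemma~\ref{lem:pur}, a channel does this on any number of copies. So the new pair is still $\tOmega(b^2/t)$-hard. By Fact~\ref{fact:Q}(iii), $\mathrm Q_\alpha$ is $\Omega(m^\kappa t^\beta)$-separated on it.

Dilute with $\rho_*$ and $p=1/\Lambda$. Since $pm^\kappa=a^{-\kappa}$, the values of $\mathrm Q_\alpha$ become $O(a^{-\kappa})$ and are $\Omega(a^{-\kappa}t^\beta)$-separated. Take $t=(C\eps)^{1/\beta}$.

\textbf{Part (iv).} If $a\le C\log^{2\alpha}d$, part (iii) suffices. Otherwise, let $b_0=b-1$ and $D=ab_0$, and draw $\xi$ from Lemma~\ref{lem:hard} with $\gamma=\alpha$. Condition on a spectrum in the event of that lemma. Since $\tr\xi^\alpha\ge D^{1-\alpha}$, the state $\chi=\xi^\alpha/\tr\xi^\alpha$ has $\tr\chi^2\le\norm\chi=O(\log^{4\alpha}(D)/D)$. Its eigenbasis is Haar random, so
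\[
\E\tr\chi_{\sB}^2=\frac{b_0(a^2-1)+a(b_0^2-1)\tr\chi^2}{D^2-1}\le\frac1{b_0}+\frac{\tr\chi^2}a .
\]
Hence $\E\norm{\chi_{\sB}-I/b_0}_1^2=O(\log^{4\alpha}(D)/a^2)$. Thus $\norm{\chi_{\sB}-I/b_0}_1=O(1/C)$ with probability $0.99$.

Put $u=b_0^\kappa\norm\xi_\alpha=a^{-\kappa}f_\alpha(\xi)^{1/\alpha}$. For $M=\sqrt\xi$ and $\sigma=uI/b_0$, direct substitution gives $U(\sigma)=u$ and $\omega_\sigma=u\chi_{\sB}$. By \eqref{eq:gap} and Fact~\ref{fact:mat}(ii),
\[
0\le u-\mathrm Q_\alpha(\xi)\le4u\norm{\chi_{\sB}-I/b_0}_1=O(u/C).
\]
So, for large $C$, the values of $\mathrm Q_\alpha$ are $O(a^{-\kappa})$ and are $\Omega(a^{-\kappa})$-separated. Dilute with $\rho_*$, taking $p$ to be a large constant multiple of $\eps$.

\textbf{Part (v).} By part (i), we may assume $d\ge400$. Compare $I/d$, which has $\mathrm Q_\infty=1/a$, with $\rho_v=I/d+tX_v$. By Lemma~\ref{lem:spike} with $m_j=t^j$, distinguishing them takes $\Omega(d^2/t^2)$ samples.

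Recall that $\mathrm Q_\infty(\rho)=\inf\{\tr\sigma:I\otimes\sigma\succeq\rho\}$. So for every maximally entangled vector $\Phi$ of rank $b$,
\[
\mathrm Q_\infty(\rho_v)\ge b\langle\Phi,\rho_v\Phi\rangle=\frac1a\Bigl(1+t|\langle\Phi,v\rangle|^2-\frac td\Bigr).
\]
Let $v_{\sB}$ be the marginal of $v$. The best $\Phi$ has $|\langle\Phi,v\rangle|^2=(\tr\sqrt{v_{\sB}})^2/b\ge1/(b\tr v_{\sB}^2)$. Since $\E\tr v_{\sB}^2=(a+b)/(d+1)\le2/b$, this overlap is at least $1/200$ with probability $0.99$. Then $\mathrm Q_\infty(\rho_v)\ge(1+t/400)/a$. Take $t=C\eps$.
\end{proof}

\subsection{Technical lemmas}\label{sec:lowtech}

\subsubsection{Controlling the optimizer}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Draw $\xi$ on $\C^{a_0}\otimes\C^{b_0}$ from Lemma~\ref{lem:hard} with $\gamma=\beta$. Add a qubit to the first system and set
\[
\rho=(1-t)\proj0\otimes I/D+t\proj1\otimes\xi .
\]
By dilution, this pair is $\tOmega(D^2/t)$-hard. Let $[X]_p=(D^{-1}\tr|X|^p)^{1/p}$ be the normalized Schatten norm on $\C^D$. Write the variable in the definition of $\mathrm Q_\beta$ as $\sigma=s/b_0$, where $\tr s=b_0$. Then
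\[
a_0^{\beta-1}\mathrm Q_\beta(\rho)^\beta=\sup_s\left\{(1-t)^\beta\,\frac{\tr s^{1-\beta}}{b_0}+t^\beta F(s)^{2\beta}\right\},
\qquad F(s)=\bigl[s^{\kappa/2}\sqrt{D\xi}\bigr]_{2\beta}.
\]
Let $h^2=b_0^{-1}\tr(\sqrt s-I)^2$. Fact~\ref{fact:mat}(iv) gives $b_0^{-1}\tr s^{1-\beta}\le1-(1-\beta)h^2$. We have $[\sqrt{D\xi}]_2=1$ and $1/(2\beta)=1/2+\kappa/2$. So H\"older's inequality and $|x^\kappa-1|\le|x-1|^\kappa$ give
\[
F(s)\le[s^{\kappa/2}]_{2/\kappa}=1,\qquad|F(s)-F(I)|\le[s^{\kappa/2}-I]_{2/\kappa}\le h^\kappa .
\]
For $t\le1/2$, the supremum therefore exceeds the value at $s=I$ by at most
\[
\max_{h\ge0}\bigl\{2t^\beta h^\kappa-(1-\beta)h^2/2\bigr\}=O(t^{2\beta/(2-\kappa)}).
\]
Since $F(I)^{2\beta}=f_\beta(\xi)$, we conclude that
\[
\mathrm Q_\beta(\rho)=a_0^\kappa\Bigl((1-t)^\beta+t^\beta f_\beta(\xi)+O(t^{2\beta/(2-\kappa)})\Bigr)^{1/\beta}.
\]
The error term is $o(t^\beta)$, uniformly in the dimensions. So the separation of $f_\beta$ gives the claimed separation of $\mathrm Q_\beta$.
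\end{proof}

\subsubsection{One random direction}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Let $\Gamma$ be the operator inside the norm. For independent Haar vectors $v,w$, put $z=\tr(X_v\sigma^{-1}X_w)$. By Cauchy--Schwarz and $\tr X_v=0$,
\[
\norm\Gamma_1^2\le\tr\bigl(\Gamma(\sigma^{-1})^{\otimes k}\Gamma\bigr)
=\iint\E\bigl[(1+xx'z)^k\bigr]\,\mathrm d\nu(x)\,\mathrm d\nu(x')
=\sum_{j=1}^k\binom kjm_j^2\,\E[z^j].
\]
The matrix $S=(D\sigma)^{-1}$ has norm at most $2$, and $D|z|\le|\langle v,Sw\rangle\langle w,v\rangle|+6/D$. For a fixed vector $\varphi$, we have $\E|\langle\varphi,w\rangle|^{2j}\le j!\,|\varphi|^{2j}/D^j$. By Cauchy--Schwarz and Minkowski's inequality, $(\E|z|^j)^{1/j}\le(2j+6)/D^2\le8j/D^2$. Now use $\binom kj\le(ek/j)^j$.
\end{proof}

\subsubsection{Moment matching}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
For bounded $D$, compare $I/D$ with a Haar-random pure state; every pair is $\frac12$-hard. So let $D$ be large, and put $K=\lceil4\log_2D\rceil$.

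\textbf{The priors.} Define $\nu_1,\dots,\nu_K$ by the partial fraction expansion
\[
\varphi(s):=\prod_{i=1}^K\Bigl(1+\frac s{i^4}\Bigr)^{-1}=\sum_{j=1}^K\frac{\nu_j}{j^4+s},
\qquad\nu_j=j^4\prod_{i\le K,\ i\ne j}\Bigl(1-\frac{j^4}{i^4}\Bigr)^{-1}.
\]
Then $\nu_1\ge1$. Extending the product to all $i\ne j$ and using the product formulas for $\sin$ and $\sinh$ gives $|\nu_j|\le4\pi j^5/\sinh(\pi j)$. Next,
\[
\sum_{j=1}^K\nu_jj^{4z}=-\frac{\sin(\pi z)}\pi\int_0^\infty s^z\varphi(s)\,\mathrm ds\qquad(-1<\operatorname{Re}z<K-1).
\]
This holds term by term for $-1<\operatorname{Re}z<0$, and extends by analyticity. The sum vanishes at $z=0,1,\dots,K-2$. At $z=\gamma$ its absolute value is $\Omega(1)$, because $\varphi(s)\ge e^{-2s}$.

Place mass $\nu_j$ at $j^4$. The positive and negative parts of this measure have the same total mass, which is $\Theta(1)$. Normalizing them gives probability measures $\mu_0,\mu_1$ on $[1,K^4]$. Their moments agree up to order $K-2$, and their $\gamma$-th moments differ by $\Omega(1)$. Each moment of fixed order is $O(1)$, uniformly in $K$.

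\textbf{The states.} Let $\eta$ be a small constant and $r=\lfloor\eta D\rfloor$. Under $\mathcal P_i$, draw independent $y_1,\dots,y_r\sim\mu_i$ and independent Haar vectors $v_1,\dots,v_r$. With $x_j=y_j-1$, set
\[
u=1-\frac1D\sum_jx_j,\qquad
\xi=\frac ID+\sum_jx_jX_{v_j}=\frac1D\Bigl(uI+\sum_jx_j\proj{v_j}\Bigr).
\]
If $u<1/2$, set $\xi=I/D$ instead. This distribution is unitarily invariant.

\textbf{Hardness.} Change the laws of the $y_j$ from $\mu_0$ to $\mu_1$ one at a time. At each step, condition on the other $r-1$ pairs $(y_j,v_j)$. For small $\eta$, Hoeffding's inequality shows that their $x_j$ sum to at most $D/4$, except with probability $e^{-\Omega(D/K^8)}$. In that case $u\ge1/2$ for every value of the remaining variable, and $\xi=\sigma+xX_v$ with a fixed state $\sigma\succeq I/(2D)$.

Apply Lemma~\ref{lem:spike}, where $m_j=0$ for $j\le K-2$ and $|m_j|\le K^{4j}$ for all $j$. For $k\le2N:=D^2/(32eK^8)$, the step changes $\E[\xi^{\otimes k}]$ by at most $2^{2-K}+2e^{-\Omega(D/K^8)}$ in trace norm. The total over all steps is at most $D^{-2}\le1/N$. For $k>2N$ the bound $k/N$ is trivial. So the pair is $N$-hard.

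\textbf{The spectrum.} With probability $1-o(1)$, the Gram matrix of $v_1,\dots,v_r$ has all its eigenvalues in $1\pm O(\sqrt\eta)$ \cite{Ver18}. With the same probability $u=\bar u+o(1)$, where $\bar u=1-\eta\int(y-1)\,\mathrm d\mu_i=1-O(\eta)$ does not depend on $i$. By the min--max principle, $D\xi$ then has $D-r$ eigenvalues equal to $u$, and after reordering the others are
\[
u+x_j(1\pm O(\sqrt\eta))=y_j(1\pm O(\sqrt\eta)).
\]
This gives $\norm\xi=O(K^4/D)$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
f_\gamma(\xi)=(1-\eta)\bar u^\gamma+\eta\int y^\gamma\,\mathrm d\mu_i(y)+O(\eta^{3/2})+o(1).
\]
For small $\eta$, the two values are bounded and differ by $\Omega(\eta)$.
\end{proof}

\end{document}
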